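# An empirical Bayes testing procedure with minimax regret for detecting variants under unknown sequencing error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pooled next generation sequencing (NGS) is an economical way to search for rare variants, but within one pool a rare allele looks much like a sequencing error. Zhao, Wang and Wei (2013) proved that an empirical Bayes procedure matches the Bayes false discovery and false nondiscovery rates of an oracle up to $o(1)$. Their theorem assumes fixed hyperparameters, a uniform prior on allele frequencies and a known error rate. We construct a procedure that needs neither the prior nor the error distribution, and that controls the Bayes false discovery rate for any number of loci. With three or more pools of bounded depth, it loses $O(s^{2/3}\log^{1/3}s)$ true discoveries relative to the oracle, where $s$ is the unknown expected number of variants. The bound holds at every sparsity level and requires no separation between variants and errors. We prove that this order, logarithm included, is minimax among procedures that also satisfy a marginal false discovery constraint, and that with two pools the minimax loss is of order $s$. If the error distribution is known, two pools give the bound $O(\sqrt{s\log s})$.

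## 1. Introduction

Sequencing pools of DNA allows many individuals to be screened for rare variants at the cost of a few libraries. The price is a difficult testing problem. An allele carried by one member of a pool contributes only a few reads, and sequencing or mapping errors can produce as many. Among millions of loci, only a small and unknown fraction are variant sites.

Empirical Bayes methods learn the distribution of the data from all loci and rank the loci by their local false discovery rates [Efron et al. (2001), Sun and Cai (2007)]. Zhao, Wang and Wei (2013), hereafter ZWW, developed this approach for pooled NGS data. Their Theorem 2.3 states that a plug-in procedure attains the Bayes false discovery rate (BFDR) and Bayes false nondiscovery rate (BFNR) of the oracle in the limit. It provides neither finite-sample control nor a rate, and it does not cover a variant proportion tending to zero. It also takes the error rate as known. ZWW list the learning of errors from the data as a further problem, and Muralidharan et al. (2012) document how variable these errors are.

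Several theories address an unknown null distribution. Roquain and Verzelen (2022) find the sparsity boundary for mimicking an oracle when the null is Gaussian with unknown mean and variance. Finite-sample control is available given a sample from the null [Mary and Roquain (2022)] or a known invariance of it [Ignatiadis and Roquain (2026)]. Without such information, Abraham, Castillo and Gassiat (2022) obtain asymptotic guarantees in nonparametric hidden Markov models, and Zheng et al. (2026) study the asymptotic estimation of the null in multivariate mixtures.

The closest rate result is that of Marandon et al. (2022), for plug-in rules in regular parametric mixtures. There the nominal level may be exceeded by a remainder term, the posterior probabilities must be continuously distributed, and the constants depend on the true parameter. Three conditionally independent measurements are known to identify a two-component mixture [Hall and Zhou (2003), Allman, Matias and Rhodes (2009)]. Its parameters, however, cannot be estimated uniformly as the components merge or a weight vanishes; see Abraham, Gassiat and Naulet (2023) for the hidden Markov analogue.

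In this article we show that the oracle can nevertheless be matched uniformly, and we determine the cost. Let $p$ be the number of loci, $M$ the number of pools and $s$ the expected number of variants. For bounded depth we obtain the following orders, both for the number of true discoveries lost and for $p$ times the excess BFNR.

| Error distribution | Pools | Upper bound | Matching lower bound |
|---|---|---|---|
| unknown | $M\ge3$ | $(s^2\log s)^{1/3}$ | for every large $s$ |
| unknown | $M\le2$ | $s$ (trivial) | for every large $s$ |
| known | $M\ge2$ | $(s\log s)^{1/2}$ | for $s$ of order $p$ |
| known | $M=1$ | $s$ (trivial) | for $s$ of order $p$ |

Section 2 presents the procedure and the upper bounds. Section 3 states the lower bounds and their conditions, and Section 4 discusses limitations. The proofs are in the supplement at the end of the article.

## 2. Statistical models and methods

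Suppose that $K_{ij}$ reads cover locus $i$ in pool $j$, and that $X_{ij}$ of them show the alternative allele. We take $K_{ij}\le K_{\max}$ for some $K_{\max}\ge1$, so that $Y_{ij}=(K_{ij},X_{ij})$ lies in a finite set $\mathcal Y$ of $d$ letters. Unbounded depth is treated after Theorem 2.2. Let $\mu_i$ indicate whether locus $i$ is a variant, and write $Y_i=(Y_{i1},\dots,Y_{iM})$. Independently across loci,

$$
\mu_i\sim\mathrm{Bernoulli}(\pi),\qquad Y_{i1},\dots,Y_{iM}\mid\mu_i\ \overset{\rm iid}{\sim}\ (1-\mu_i)f+\mu_i g. \tag{2.1}
$$

The hyperparameter is $\theta=(\pi,f,g)$, and $s=p\pi$.

The model of ZWW with i.i.d. depths is a special case. In it, a pool has $N$ haploids, of which $n_{ij}$ carry the alternative allele, and

$$
X_{ij}\mid K_{ij},n_{ij}\sim \mathrm{Bin}\Big(K_{ij},\ \frac{n_{ij}}N(1-\varepsilon)+\frac{N-n_{ij}}N\frac\varepsilon3\Big). \tag{2.2}
$$

At a null locus $n_{ij}=0$. At a variant locus $n_{ij}$ is binomial, with an allele frequency drawn from $U(0,a)$.

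Fix a nominal level $\alpha$, a bound $\bar\pi>0$ on $\pi$, and a number $b$ with $0<\alpha<b<1-\bar\pi$. We consider two compact parameter sets.

- **Known error, $\Theta_1$.** Here $\pi\le\bar\pi$, the law of $X$ given $K$ under $f$ is known, and $f$ and $g$ give $K$ the same unknown law. Otherwise $g$ is arbitrary.
- **Unknown error, $\Theta_2$.** Here $\pi\le\bar\pi<1/2$, and both $f$ and $g$ are arbitrary. The bound $1/2$ determines which component is the null.

The set $\Theta_2$ allows any prior on allele frequencies, an unknown $\varepsilon$, and i.i.d. error rates $\varepsilon_{ij}$ with an unknown distribution.

### 2.1. Oracle testing procedure

Put
$$
F_\theta=(1-\pi)f^{\otimes M},\qquad P_\theta=F_\theta+\pi g^{\otimes M},\qquad \ell_\theta=F_\theta/P_\theta,
$$
with $0/0=0$. Thus $P_\theta$ is the law of $Y_i$, and $\ell_\theta$ is the local fdr. We write $Q\phi=\sum_yQ(y)\phi(y)$ for a measure $Q$.

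Let $R$, $V$ and $U$ count the rejections, the false rejections and the false acceptances of a procedure. Define
$$
\mathit{BFDR}=E\frac V{R\vee1},\qquad \mathit{BFNR}=E\frac U{(p-R)\vee1},\qquad \mathit{TP}=E(R-V).
$$

A *separable rule* $\phi:\mathcal Y^M\to[0,1]$ rejects each locus independently with probability $\phi(Y_i)$. Let $\mathit{TP}_{\rm OR}$ and $\mathit{BFNR}_{\rm OR}$ be the best values of $\mathit{TP}$ and $\mathit{BFNR}$ among separable rules that know $\theta$ and have $\mathit{BFDR}\le\alpha$. The oracle of ZWW thresholds $\ell_\theta$ and is one of these rules, so our upper bounds apply to it.

Control of the BFDR alone permits gambling [Heller and Rosset (2021), Nie and Wu (2023)]. For example, calling every locus with probability $\alpha$, and none otherwise, finds $\alpha s$ variants on average without using the data. We therefore call a procedure *valid* on $\Theta_k$ if, for every $\theta\in\Theta_k$,

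$$
\mathit{BFDR}\le\alpha \tag{2.3}
$$
and
$$
EV\le b\,(ER+1). \tag{2.4}
$$

Condition (2.4) is the marginal criterion of Foster and Stine (2008), and $b$ may be arbitrarily close to $\alpha$. Every separable rule satisfying (2.3) also satisfies (2.4); see Section A.3.

### 2.2. Empirical Bayes estimators

We estimate the marginal law $P_\theta$ in the Hellinger distance, given by $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Let
$$
G=2(M+1)dp,\qquad D=\min\{d^M,\ 2d\log(G+1)\}.
$$
If $D=d^M$, let $\widetilde P$ be the empirical distribution of the $Y_i$. Otherwise, let $\widetilde P$ maximize the likelihood among all laws (2.1) in which $\pi\in[0,1]$ and the entries of $f$ and $g$ are multiples of $1/G$. Let $\hat\theta$ minimize $H(\widetilde P,P_\theta)$ over $\Theta_k$.

For integers $n\ge0$, define the increasing confidence sets
$$
\mathcal C_n=\{\theta\in\Theta_k:H(P_{\hat\theta},P_\theta)\le\delta_n\},\qquad
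\delta_n^2=\frac{8\{D+\log(1/\gamma_n)\}}p,\qquad \gamma_n=\frac\alpha{(n+1)^2}.
$$

**Lemma 2.1.** *For every $\theta\in\Theta_k$ and $n\ge0$, $\Pr_\theta(\theta\notin\mathcal C_n)\le\gamma_n$.*

Members of $\mathcal C_n$ may have very different values of $\pi$, $f$ and $g$. The next theorem shows that a rule with few false discoveries under one member cannot have many more under another.

**Theorem 2.1.** *Let $k\in\{1,2\}$, $M\ge k+1$, $\theta,\theta'\in\Theta_k$ and $h=H(P_\theta,P_{\theta'})$. If $\phi:\mathcal Y^M\to[0,1]$ satisfies $F_\theta\phi\le bP_\theta\phi$, then*
$$
F_{\theta'}\phi\le F_\theta\phi+C\big\{(\pi^kh^2)^{1/(k+1)}+h^2\big\},
$$
*where $C$ depends only on $M$, $b$ and $\bar\pi$.*

The inequality is one-sided. It involves neither $d$, nor the proportion $\pi'$, nor the separation of either pair of components.

### 2.3. An empirical Bayes testing procedure

For $\theta\in\Theta_k$, let $m(\theta)$ be the largest integer $n\ge0$ such that
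$$
p\pi'\ge n\quad\text{for every }\theta'\in\Theta_k\text{ with }H(P_\theta,P_{\theta'})\le2\delta_n .
$$
This nonrandom number is at most $p\pi$. It measures how many variants can be certified from data generated under $\theta$. For a set $S$ of loci, let $V_\theta(S)=\sum_{i\in S}\ell_\theta(Y_i)$. Put $\kappa=\bar\pi/(1-b)<1$.

**Definition 2.1 (The testing procedure).**

1. Compute $\hat\theta$ and the sets $\mathcal C_n$.
2. Call a pair $(S,q)$, with $|S|\le\kappa p$ and $q\in[\alpha/b,1]$, *feasible* if
$$
qV_\theta(S)\le(\alpha-\gamma_{m(\theta)})|S|\quad\text{for every }\theta\text{ with }\theta\in\mathcal C_{m(\theta)}, \tag{2.5}
$$
$$
V_\theta(S)\le b|S|\quad\text{for every }\theta\in\mathcal C_{|S|}. \tag{2.6}
$$
3. Choose a feasible pair that maximizes $J=|S|(bq-\alpha)/(b-\alpha)$.
4. With probability $q$, call the loci in $S$ variants. Otherwise make no calls.

The empty set is always feasible, and the maximum is attained. Protecting against all members of a confidence set follows Berger and Boos (1994). Letting the radius grow with the size of the claim is in the spirit of Lepski (1990). A common randomization across loci, as in step 4, is used by Nie and Wu (2023). Here it lets us handle discrete data, where many loci may have local fdr exactly $\alpha$.

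**Theorem 2.2.** *Let $k\in\{1,2\}$, and let tildes refer to the procedure of Definition 2.1.*

*(i) The procedure is valid on $\Theta_k$ for every $p$ and $M$. In particular, $\widetilde{\mathit{BFDR}}\le\alpha$.*

*(ii) If $M\ge k+1$, then for every $p$ and every $\theta\in\Theta_k$,*
$$
\widetilde{\mathit{TP}}\ge \mathit{TP}_{\rm OR}-C\rho,\qquad
\widetilde{\mathit{BFNR}}\le \mathit{BFNR}_{\rm OR}+\frac{C\rho}p,
$$
*where*
$$
\rho=\big[s^k\{D+\log(1+s)\}\big]^{1/(k+1)}
$$
*and $C$ depends only on $M$, $\alpha$, $b$ and $\bar\pi$.*

For fixed $d$ and $M$, we have $\rho/s\to0$ whenever $s\to\infty$, however fast $\pi$ tends to zero. The $o(1)$ excess BFNR in the theorem of ZWW becomes $O((\log p/p)^{1/2})$ uniformly over all priors. It becomes $O((\log p/p)^{1/3})$ uniformly over all priors and all unknown error distributions.

If depths are unbounded, merge all observations with $K>K_{\max}$ into one letter. Part (i) is unaffected. Part (ii) holds against the oracle for the unmerged data, provided that $\Pr(K>K_{\max})\le1/(Mp)$. For depths with an exponential tail, one can thus take $D=O(\log^3p)$.

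## 3. Optimality of the rates

The lower bounds already hold in the parametric family (2.2), and they use only the constraint (2.4).

**Theorem 3.1.** *There are positive constants $c$ and $s_0$, depending only on $M$, $\alpha$, $b$ and $\bar\pi$, with the following property. Suppose that either*

*(a) $k=2$ and $s_0\le s\le\bar\pi p$; or*

*(b) $k=1$, $b<\alpha/(1-\bar\pi)$ and $s=\bar\pi p\ge s_0$.*

*Then the family (2.2) with $K_{ij}\equiv1$ contains points $\theta$ and $\theta'$, with $p\pi=s$, $\pi'\le\pi$ and a common $\varepsilon$ in case (b), such that every procedure satisfying (2.4) at both points has, at $\theta$,*
$$
\min\big\{\mathit{TP}_{\rm OR}-\mathit{TP},\ p(\mathit{BFNR}-\mathit{BFNR}_{\rm OR})\big\}\ge
\begin{cases}c\,(s^k\log s)^{1/(k+1)},&M\ge k+1,\\ c\,s,&M\le k.\end{cases}
$$

The two points, including their error rates, depend on $p$ and $s$. For fixed $K_{\max}$ and $M\ge3$, Theorems 2.2 and 3.1 give
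$$
\inf_{\text{valid on }\Theta_2}\ \sup_{\theta\in\Theta_2:\ p\pi\le s}(\mathit{TP}_{\rm OR}-\mathit{TP})\asymp s^{2/3}(\log s)^{1/3},\qquad s_0\le s\le\bar\pi p.
$$
The same holds for $p(\mathit{BFNR}-\mathit{BFNR}_{\rm OR})$. One procedure attains these orders for all $s$.

The exponent $2/3$ has a simple interpretation. Suppose that a variant shows up in each pool with a small probability $t$. The oracle then finds about $st$ variants, most of them seen in a single pool. The numbers of loci seen in one pool and in two pools can also be explained by errors together with fewer, more visible variants. Only the roughly $st^3$ loci seen in three pools distinguish the two explanations. When $st^3$ is a small multiple of $\log s$, the $st$ discoveries cannot be made safely.

## 4. Conclusion and discussion

Three pools allow variants to be called with finite-sample BFDR control and nearly oracle power, with no model for either errors or allele frequencies. The minimax cost is of order $s^{2/3}(\log s)^{1/3}$ discoveries.

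The procedure is a theoretical construction. We give no efficient algorithm for its optimization step, its constants are conservative, and we do not claim that the dependence on $D$ is optimal. With known error, we have shown that the rate is sharp only under condition (b) of Theorem 3.1. The pointwise parametric theorem of ZWW also covers a single pool, where Theorem 3.1 rules out a uniform analogue under that condition.

Model (2.1) assumes that the pools, including their depths, are i.i.d. given the state of the locus. Errors shared by all pools at a locus fall outside it. Extending the theory to such errors, and to pools of unequal design, would be useful.

## Supplement: proofs of the theorems

Constants $C$ and $c$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $M$, $\alpha$, $b$ and $\bar\pi$. Those in Section A.2 do not depend on $\alpha$. We drop the subscript $\theta$ from $P$ and $F$, and primes refer to $\theta'$.

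Write $\|w\|_Q=(Qw^2)^{1/2}$. If $H(Q,Q')\le h$, the Cauchy–Schwarz and triangle inequalities give
$$
|Qw-Q'w|\le2h\|w\|_Q+h^2\|w\|_\infty,\qquad \|w\|_{Q'}\le\|w\|_Q+h\|w\|_\infty. \tag{A.1}
$$
These remain true if the sum defining $H$ is restricted to a set containing the support of $w$. Taking marginals does not increase $H$, and $H(f^{\otimes M},g^{\otimes M})\le\sqrt M\,H(f,g)$.

### A.1. Proof of Lemma 2.1

Since $H(P_{\hat\theta},P)\le2H(\widetilde P,P)$, it suffices to show that
$$
\Pr\{H(\widetilde P,P)>\delta\}\le e^{D-p\delta^2/2}.
$$

For the empirical distribution on $d^M$ cells, Theorem I.3 of Agrawal (2020) states that
$$
Ee^{t\,\mathrm{KL}(\widetilde P\|P)}\le(1-t/p)^{-(d^M-1)},\qquad 0\le t<p.
$$
Take $t=p/2$ and use $H^2\le\mathrm{KL}$ and Markov's inequality.

For the grid estimator, any probability vector $w$ on at most $d$ points has a grid probability vector above $(1-d/G)w$. To obtain it, round the latter up and distribute the remaining mass. Some grid law therefore has likelihood ratio at least $(1-d/G)^{(M+1)p}\ge1/2$ against $P$, and so does $\widetilde P$.

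A fixed law $Q$ has likelihood ratio at least $1/2$ with probability at most $\sqrt2\,e^{-pH^2(P,Q)/2}$, by Markov's inequality for the square root of the ratio. A union bound over at most $(G+1)^{2d-1}$ grid laws completes the proof. $\square$

### A.2. Proof of Theorem 2.1

We compare the two mixtures through interpolating polynomials, a device used for moment comparison by Wu and Yang (2020).

**Step 1: a reduction.** Let $\tau=\sum(g-f)^2/(f+g)$, so that $H^2(f,g)\le\tau\le2$. The hypothesis on $\phi$ gives
$$
P\phi\le\frac{\pi g^{\otimes M}\phi}{1-b},\qquad f^{\otimes M}\phi\le\lambda_0\,g^{\otimes M}\phi,\qquad \lambda_0=\frac{b\bar\pi}{(1-b)(1-\bar\pi)}<1.
$$
By (A.1) applied to $\sqrt\phi$, we have $(1-\sqrt{\lambda_0})(g^{\otimes M}\phi)^{1/2}\le\sqrt{M\tau}$. Hence $P\phi\lesssim\pi\tau$. Also $P'\phi\le2P\phi+2h^2$.

Let $c_0$ be a sufficiently small constant. If $h^2\ge c_0^2\pi\tau^{k+1}$, then
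$$
F'\phi\lesssim\pi\tau+h^2\lesssim(\pi^kh^2)^{1/(k+1)}+h^2,
$$
and the theorem holds. Otherwise put $\eta=h/(\pi\tau^{k+1})^{1/2}<c_0$. Below, $h$ serves only as an upper bound on $H(P,P')$, so we may assume $h>0$. We have
$$
h\lesssim\eta\sqrt{\pi\tau},\qquad h\tau^{-(k+1)/2}\le\eta,\qquad f^{\otimes M}\phi+f'^{\otimes M}\phi\lesssim\pi\tau. \tag{A.2}
$$
Since $\eta\pi\tau\le\eta^{2/(k+1)}\pi\tau=(\pi^kh^2)^{1/(k+1)}$, it suffices to prove
$$
F'\phi\le F\phi+C\eta\pi\tau. \tag{A.3}
$$

**Step 2: a function that annihilates $g$.** Let $w=(g-f)/(f+g)$ and $\psi=(gw-w)/\tau$, where $gw$ is the mean of $w$ under $g$. Because $gw-fw=fw^2+gw^2=\tau$,
$$
f\psi=1,\qquad g\psi=0,\qquad \max(f\psi^2,g\psi^2)\le3/\tau,\qquad\|\psi\|_\infty\le2/\tau.
$$
Put $x=f'\psi$ and $z=g'\psi$. Apply (A.1) and (A.2) to $\psi(y_1)\cdots\psi(y_j)$ for $j\le k+1$. For every polynomial $Q$ of degree at most $k+1$ with $O(1)$ coefficients, this gives
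$$
(1-\pi')Q(x)+\pi'Q(z)=(1-\pi)Q(1)+\pi Q(0)+O(\eta). \tag{A.4}
$$

Suppose that $k=1$. Then $H(f,f')$ equals the Hellinger distance between the two laws of the depth, so it is at most $h$. By (A.1) and (A.2),
$$
x=1+O(\eta),\qquad f'^{\otimes M}\phi\le f^{\otimes M}\phi+C\eta\pi\tau.
$$
Taking $Q(t)=t^2$ in (A.4) gives $1-\pi'\le1-\pi+C\eta$. This proves (A.3). From now on $k=2$.

**Step 3: a vector form of (A.4).** Call a signed vector $e$ on $\mathcal Y$ *negligible* if $|e|\le C\eta f+\omega$ for some $\omega\ge0$ of total mass $O(\eta\pi\tau)$.

Let $\bar f=(1-\pi)f+\pi g$. Then $\bar f\le2f+\pi(g-2f)_+$ and $(g-2f)_+\le3(g-f)^2/(f+g)$. So $\eta\bar f$ is negligible.

Let $h_u^2$ be the part of $H^2(P,P')$ coming from patterns with $y_3=u$, so that $\sum_uh_u^2\le h^2$. For $j=0,1,2$, let $e_j(u)$ be the integral of $\psi(y_1)\cdots\psi(y_j)1\{y_3=u\}$ against $P'-P$. By (A.1),
$$
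|e_j(u)|\lesssim\frac{h_u\sqrt{\bar f(u)}}\tau+\frac{h_u^2}{\tau^2}\lesssim\eta\bar f(u)+\frac{h_u^2}{\eta\tau^2}.
$$
Since $h^2/(\eta\tau^2)=\eta\pi\tau$, each $e_j$ is negligible. Thus, for every $Q$ of degree at most two with $O(1)$ coefficients,
$$
(1-\pi')Q(x)f'+\pi'Q(z)g'-(1-\pi)Q(1)f-\pi Q(0)g\quad\text{is negligible.} \tag{A.5}
$$

We also need the following fact. If a probability vector $f^*$ equals a scalar multiple of $f$ plus a negligible vector, then
$$
(f^*)^{\otimes M}\phi\le f^{\otimes M}\phi+C\eta\pi\tau. \tag{A.6}
$$
Indeed, summing shows that the scalar is $1+O(\eta)$. So $\min\{f^*,(1+C\eta)f\}$ has mass $1-O(\eta\pi\tau)$. Its $M$th tensor power also has mass $1-O(\eta\pi\tau)$, and it lies below both $(f^*)^{\otimes M}$ and $(1+C\eta)^Mf^{\otimes M}$. Now (A.2) gives (A.6).

Finally, (A.4) with $Q(t)=(1-t)^2$ gives $(1-x)^2\le(\bar\pi+C\eta)/(1-\bar\pi)$. Since $\bar\pi<1/2$, there is a constant $c_1\in(0,1/2)$ such that $2c_1\le x\le2$ when $c_0$ is small.

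**Step 4: the case $z\le c_1$.** Here $x-z\asymp1-z\asymp1+|z|$. Both polynomials
$$
Q_1(t)=\frac{t(t-z)}{x(x-z)},\qquad
Q_2(t)=\frac{t(t-z)}{1-z}\Big\{1-\frac{(t-1)(1+x-z)}{x(x-z)}\Big\}
$$
therefore have $O(1)$ coefficients. They vanish at $0$ and $z$, and $Q_1(x)=Q_2(x)=Q_2(1)=1$.

By (A.5) for $Q_1$, inequality (A.6) holds with $f^*=f'$. By (A.4) for $Q_2$, we have $\pi'=\pi+O(\eta)$. Together with (A.2), these prove (A.3).

**Step 5: the case $z>c_1$.** Now $f'$ need not be close enough to $f$, and we compare $F'$ with a product of marginals instead. The polynomial $Q(t)=(1-t/x)(1-t/z)$ has $O(1)$ coefficients. By (A.5), $\pi g$ is a multiple of $f$ plus a negligible vector. The same is then true of $\bar f$ and of $\bar f'=\bar f+e_0$. Applying (A.4) to $(1-t)Q(t)$ gives $\pi\lesssim\eta$. Hence (A.6) and (A.2) yield
$$
\bar f'^{\otimes M}\phi\le F\phi+C\eta\pi\tau. \tag{A.7}
$$

Let $v=(1-g'/f')_+$ where $f'>0$, and $v=0$ elsewhere. Put $\sigma^2=f'v^2$. Then $f'v-g'v=\sigma^2$ and $g'v^2\le\sigma^2$. Moreover $\bar f'(u)\ge f'(u)\{1-\pi'v(u)\}$ for every $u$.

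For numbers $v_j\in[0,1]$,
$$
\prod_j(1-\pi'v_j)\ge1-\pi'\sum_jv_j\ge1-\pi'-\pi'\sum_{i<j}v_iv_j.
$$
The second inequality is multilinear, so it can be checked at the vertices of the cube. Take $v_j=v(y_j)$, multiply by $f'^{\otimes M}(y)\phi(y)$ and sum over $y$. The Cauchy–Schwarz inequality gives
$$
F'\phi\le\bar f'^{\otimes M}\phi+\binom M2\pi'\sigma^2\,(f'^{\otimes M}\phi)^{1/2}.
$$
Since $h/\sqrt\tau\lesssim\eta\sqrt{\pi\tau}$, (A.2) and (A.7) reduce (A.3) to
$$
\pi'\sigma^2\lesssim h/\sqrt\tau. \tag{A.8}
$$

To prove (A.8), let $\tilde v=v-fv$ and $W(y)=\tilde v(y_1)\tilde v(y_2)\psi(y_3)$. Then $PW=0$, because $f\tilde v=g\psi=0$. On the other hand, as $x,z\ge c_1$,
$$
P'W=(1-\pi')x(f'\tilde v)^2+\pi'z(g'\tilde v)^2\ge c_1\pi'(1-\pi')\sigma^4.
$$
By (A.1), $(fv)^2\le2\bar fv^2\le2(\sigma+h)^2$ and $\bar f'\psi^2\lesssim1/\tau$. So $f'\tilde v^2$ and $g'\tilde v^2$ are $O(\sigma^2+h^2)$, and $\|W\|_{P'}\lesssim(\sigma^2+h^2)/\sqrt\tau$. Also $\|W\|_\infty\le2/\tau$. Using (A.1) with base measure $P'$, we obtain
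$$
\pi'\sigma^4\lesssim(\sigma^2+h^2)\frac h{\sqrt\tau}+\frac{h^2}\tau.
$$
If $\sigma^2\ge h/\sqrt\tau$, the right side is $O(\sigma^2h/\sqrt\tau)$, and (A.8) follows. Otherwise (A.8) is immediate. $\square$

### A.3. Proof of Theorem 2.2

Let $\theta$ be the true hyperparameter and $(S,q)$ the selected pair.

**Part (i).** Given the data, the expected false discovery proportion is $qV_\theta(S)/(|S|\vee1)$. By (2.5), it is at most $\alpha-\gamma_{m(\theta)}$ when $\theta\in\mathcal C_{m(\theta)}$, and it is always at most one. Lemma 2.1 gives (2.3).

Since the sets $\mathcal C_n$ increase,
$$
E\big[|S|\,1\{\theta\notin\mathcal C_{|S|}\}\big]\le\sum_{n\ge1}\Pr(\theta\notin\mathcal C_n)\le\alpha. \tag{A.9}
$$
By (2.6), $E(V-bR)=E[q\{V_\theta(S)-b|S|\}]\le\alpha\le b$. This is (2.4).

**Part (ii).** Put $L=D+\log(1+s)$, and let $C_0$ be a large constant. If $s\le C_0L$, then $s\lesssim\rho$, and the claims follow from $\mathit{TP}_{\rm OR}\le s$ and $\widetilde{\mathit{BFNR}}\le\pi/(1-\kappa)$. We therefore assume $s>C_0L$, so that
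$$
d\le L\le\sqrt{sL}\le\rho.
$$

**Step 1: the oracle.** Let $\phi$ maximize $P\phi$ subject to $F\phi\le\alpha(P\phi+2/p)$, and put $r=P\phi$. Since $F\phi\ge r-\pi$, we have $pr\le(s+2\alpha)/(1-\alpha)$. For large $C_0$, this gives $(1+c)(r+1/p)\le\kappa$ for some $c>0$. We claim that
$$
\mathit{TP}_{\rm OR}\le(1-\alpha)pr+C,\qquad
\mathit{BFNR}_{\rm OR}\ge\pi-(1-\pi-\alpha)\frac r{1-r}-\frac Cp. \tag{A.10}
$$

Consider a separable rule $\phi_0$ satisfying (2.3), with $r_0=P\phi_0$. Conditioning on its rejection set, as in Storey (2003), gives
$$
\mathit{BFDR}=\{1-(1-r_0)^p\}\frac{F\phi_0}{r_0},\qquad
\mathit{BFNR}=(1-r_0^p)\frac{(P-F)(1-\phi_0)}{P(1-\phi_0)}.
$$
Since $t/(1-e^{-t})\le1+t$, we obtain $F\phi_0\le\alpha(r_0+1/p)$. In particular, $\phi_0$ satisfies (2.4), $r_0\le r$ and $r_0^p\lesssim1/p$.

If $F\phi_0<\alpha r_0$, replace $\phi_0$ by $\phi_0+\lambda(1-\phi_0)$, with $\lambda\in(0,1)$ chosen to give equality. This is possible because $1-\pi>\alpha$. The replacement does not decrease $\mathit{TP}$, and it leaves the last fraction in the display unchanged. In either case we now have $(P-F)\phi_0\le(1-\alpha)P\phi_0$ and $P\phi_0\le r$. These imply (A.10).

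For unbounded depth, set this last rule to zero at loci with some $K_{ij}>K_{\max}$. The result is a rule for the merged data. Its mass is smaller by at most $1/p$, and it satisfies the constraint defining $r$. Hence $P\phi_0\le r+1/p$, and (A.10) still holds.

**Step 2: the selected pair.** Put
$$
T=|S|-V_\theta(S),\qquad \Gamma=\frac{q(T-\pi|S|)}{p-|S|},\qquad Z=\sum_{i=1}^p\{1-\ell_\theta(Y_i)\}.
$$
Given the data, the expected false nondiscovery proportion is $(1-q)Z/p+q(Z-T)/(p-|S|)$. Since $EZ=s$, $\operatorname{Var}Z\le s$ and $|S|\le\kappa p$,
$$
\widetilde{\mathit{TP}}=E(qT),\qquad \widetilde{\mathit{BFNR}}\le\pi-E\Gamma+C\sqrt s/p. \tag{A.11}
$$

If $\theta\in\mathcal C_{|S|}$, then $T\ge(1-b)|S|\ge\pi|S|$, and so $\Gamma\ge0$. In all cases $\Gamma\ge-C|S|/p$. By (A.9),
$$
E\max(-\Gamma,0)\lesssim1/p. \tag{A.12}
$$
Equations (A.10)–(A.12) prove the theorem when $pr\le C_1\rho$, for any fixed $C_1$. We assume from now on that $pr>C_1\rho$, with $C_1$ large. Then $F\phi\le br$.

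**Step 3: nearby hyperparameters.** Let $\bar n=\lceil2(s+2)/(1-\alpha)\rceil$. Then $\bar n\ge\max(s,2pr)$ and $p\delta_{\bar n}^2\lesssim L$. If $H(P,P')\le4\delta_{\bar n}$, Theorem 2.1 and (A.1) give
$$
pF'\phi\le\alpha pr+C\rho,\qquad p\,|(P-P')(\phi\ell)|\le C\rho\quad\text{for all }0\le\ell\le1. \tag{A.13}
$$
For such $\theta'$, it follows that $p\pi'\ge p(P'-F')\phi\ge(1-\alpha)pr/2$.

By the triangle inequality and the definition of $m$, every $\theta'$ with $H(P,P')\le2\delta_{\bar n}$ therefore satisfies
$$
m(\theta')\ge\lfloor(1-\alpha)pr/2\rfloor,\qquad\gamma_{m(\theta')}\lesssim1/(pr). \tag{A.14}
$$
In particular, the event $\mathcal G=\{\theta\in\mathcal C_{m(\theta)}\}$ has $\Pr(\mathcal G^c)\lesssim1/(pr)$.

On $\mathcal G$, we have $\theta\in\mathcal C_{\bar n}$. Moreover, every $\theta'$ that imposes a constraint in (2.5) has $m(\theta')\le\bar n$. Otherwise both $\theta$ and $\theta'$ would belong to $\mathcal C_{m(\theta')}$, and the definition of $m(\theta')$ would give $s\ge m(\theta')>\bar n$, a contradiction.

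Thus, on $\mathcal G$, every constraint on a set of at most $\bar n$ loci comes from some $\theta'\in\mathcal C_{\bar n}$. Both (A.13) and (A.14) apply to all these $\theta'$.

**Step 4: a feasible competitor.** Let $S^*$ be the rejection set of the separable rule $\phi$, drawn with auxiliary randomization.

Let $\mathcal L$ be the closure of the set of local fdr functions of all models (2.1) with $0<\pi'<1$ and strictly positive $f',g'$. It contains the constant one. For each such model, the logit of the local fdr is affine in the vector of letter counts of $y$. Its level sets are therefore half-spaces in $\mathbb R^d$, which have VC dimension $d+1$.

For any $\theta'\in\Theta_k$, a limiting argument provides $\ell'\in\mathcal L$ that agrees with $\ell_{\theta'}$ wherever $P'>0$. Then $\ell_{\theta'}\le\ell'$ and $P'(\phi\ell')=F'\phi$. Define
$$
\Delta=\sup_{\ell\in\mathcal L}\Big|\sum_{i\in S^*}\ell(Y_i)-pP(\phi\ell)\Big|.
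$$

For $n$ i.i.d. observations, the expected largest deviation of the counts from their means, over a class of sets of VC dimension $\nu\ge1$, is $O(\sqrt{\nu n})$ [Vershynin (2018), Theorem 8.3.23]. Given $S^*$, its observations are i.i.d. with law $\phi P/r$. Using $\ell=\int_0^11\{\ell>t\}\,dt$ and $E\big||S^*|-pr\big|\le\sqrt{pr}$, we conclude that
$$
E\Delta\lesssim\sqrt{dpr}\lesssim\rho.
$$

Put $\zeta=(\rho+\Delta)/(pr)$. Suppose that $\mathcal G$ holds and that $\zeta$ is below a sufficiently small constant. Then
$$
pr(1-\zeta)\le|S^*|\le\min(\bar n,\kappa p).
$$
By (A.13) and (A.14), every $\theta'\in\mathcal C_{\bar n}$ satisfies
$$
V_{\theta'}(S^*)\le(\alpha+C\zeta)|S^*|\le b|S^*|,\qquad\gamma_{m(\theta')}\le C\zeta.
$$
Hence $(S^*,1-C'\zeta)$ is feasible for a suitable constant $C'$. The maximal objective therefore satisfies
$$
J\ge pr-C(\rho+\Delta)\quad\text{on }\mathcal G. \tag{A.15}
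$$
If $\zeta$ exceeds the small constant, (A.15) holds for large $C$ because $J\ge0$.

**Step 5: conclusion.** On $\mathcal G$, (2.5) gives $qV_\theta(S)\le\alpha|S|$. For $t\in\{0,\pi\}$, it follows that
$$
q(T-t|S|)\ge\{q(1-t)-\alpha\}|S|\ge(1-t-\alpha)J.
$$
The last inequality is affine in $q$, and it holds at $q=\alpha/b$ and at $q=1$. Since $J\le|S|$, on $\mathcal G$ we obtain
$$
qT\ge(1-\alpha)J,\qquad\Gamma\ge(1-\pi-\alpha)\frac{J/p}{1-J/p}.
$$

The function $t/(1-t)$ is increasing and Lipschitz on $[0,\kappa]$. Take expectations, using (A.12), (A.15), $E\Delta\lesssim\rho$ and $pr\Pr(\mathcal G^c)\lesssim1$. This gives
$$
E(qT)\ge(1-\alpha)pr-C\rho,\qquad E\Gamma\ge(1-\pi-\alpha)\frac r{1-r}-\frac{C\rho}p.
$$
Comparison with (A.10) and (A.11) completes the proof. $\square$

### A.4. Proof of Theorem 3.1

**Step 1: the two points.** At unit depth each pool yields one bit. In the model of ZWW its success probability is $\varepsilon/3$ at a null locus and $\varepsilon/3+(1-4\varepsilon/3)a/2$ at a variant. Thus any two sufficiently small probabilities, the second larger than the first, can be realized. We write the success probability as $t\xi$, where $t$ is small and $\xi$ equals $\xi_0$ or $\xi_1$ according to the state of the locus.

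In case (a), let $\pi=s/p$ and $(\xi_0,\xi_1)=(0,1)$. For a large constant $\Lambda$, let
$$
\pi'=\frac\pi{\pi+\Lambda^2(1-\pi)},\qquad\xi_0'=\pi(1-1/\Lambda),\qquad\xi_1'=\pi+\Lambda(1-\pi).
$$
Under both points, $\xi$ has mean $\pi$ and variance $\pi(1-\pi)$. Choose $\Lambda$ so that $\beta=(1-\Lambda^{-2})(1-\Lambda^{-1})>b$.

In case (b), let $\pi=\bar\pi$. Choose constants $\alpha_1<\alpha$ and $\pi'\in(0,\pi)$ such that $\beta=\alpha_1(1-\pi')/(1-\pi)>b$. Define $u\in(0,1)$ by $(1-\pi)u/\{(1-\pi)u+\pi\}=\alpha_1$. Let
$$
(\xi_0,\xi_1)=(u,1),\qquad(\xi_0',\xi_1')=\big(u,\ u+(1-u)\pi/\pi'\big).
$$
The two points have the same error rate and the same mean of $\xi$.

In both cases $\xi$ is bounded, and its first $k$ moments agree under the two points. Its moments of orders $1,\dots,M$ are all of order $\pi$. Moreover $(1-\pi')\xi_0'/E'\xi\ge\beta$. Since $\xi_0'<\xi_1'$, it follows that $\ell_{\theta'}\ge\beta$ at every locus with at most one success.

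The expected number of loci with two or more successes is $O(st^2)$. Thus $E'V\ge\beta E'R-Cst^2$, and (2.4) at $\theta'$ implies
$$
E'R\lesssim1+st^2. \tag{A.16}
$$

**Step 2: the oracle at $\theta$.** Consider the rule $\phi$ that rejects every locus with a success. It is a threshold rule in the local fdr, and its mass is $r\asymp\pi t$. The ratio $F\phi/r$ is zero in case (a), and tends to $\alpha_1$ as $t\to0$ in case (b). For small $t$ the rule therefore satisfies (2.3), and
$$
\mathit{TP}_{\rm OR}\ge(1-\alpha)pr,\qquad p\,\mathit{BFNR}_{\rm OR}\le s-(1-\pi-\alpha)pr.
$$

Every procedure has $\mathit{TP}\le ER$ and $p\,\mathit{BFNR}\ge s-ER$. So both regrets are at least a constant times $st$, once we show that $ER\le c_*st$ for a sufficiently small constant $c_*$.

**Step 3: $M\le k$.** Every pattern probability is the expectation of a polynomial of degree $M$ in $\xi$, so $P=P'$. By (A.16), $ER\le c_*st$ when $t$ is a small constant and $s$ is large. This gives the bound $cs$.

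**Step 4: $M\ge k+1$.** A pattern $y$ with $j$ successes has probability $t^jE\{\xi^j(1-t\xi)^{M-j}\}$. The moment conditions give
$$
|P(y)-P'(y)|\lesssim\pi t^{\max(j,k+1)},\qquad P'(y)\gtrsim\pi t^j.
$$
Bounding the Kullback–Leibler divergence by the chi-squared divergence, we obtain
$$
\mathrm{KL}(P^{\otimes p}\|P'^{\otimes p})=p\,\mathrm{KL}(P\|P')\lesssim st^{k+1}.
$$

Choose $t^{k+1}=c_2(\log s)/s$, with $c_2$ small and then $s$ large. Let $\mathcal A=\{R\ge st^{3/2}\}$. Since $st^2\ge1$, (A.16) and Markov's inequality give $\Pr_{\theta'}(\mathcal A)\le C\sqrt t\le s^{-1/7}$. The data processing inequality, which also covers randomized procedures, yields
$$
\Pr\nolimits_\theta(\mathcal A)\le\frac{Cst^{k+1}+\log2}{(\log s)/7}\lesssim c_2.
$$

Write $R=R_0+R_1$, where $R_1$ counts rejections at loci with a success. The number of such loci has second moment $O(s^2t^2)$. Splitting on $\mathcal A$ and using the Cauchy–Schwarz inequality,
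$$
ER_1\lesssim(\sqrt t+\sqrt{c_2})\,st.
$$
At a locus with no success, $\ell_\theta\ge1-\bar\pi$. So (2.4) at $\theta$ gives $(1-\bar\pi-b)ER_0\le b(ER_1+1)$. Hence $ER\le c_*st$ for small $c_2$ and large $s$. Since $st\asymp(s^k\log s)^{1/(k+1)}$, the proof is complete. $\square$

## References

Abraham, K., Castillo, I. and Gassiat, E. (2022). Multiple testing in nonparametric hidden Markov models: An empirical Bayes approach. *J. Mach. Learn. Res.* **23**.

Abraham, K., Gassiat, E. and Naulet, Z. (2023). Fundamental limits for learning hidden Markov model parameters. *IEEE Trans. Inform. Theory* **69**.

Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inform. Theory* **66**. arXiv:1904.02291.

Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* **37**.

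Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* **89**.

Efron, B., Tibshirani, R., Storey, J. D. and Tusher, V. (2001). Empirical Bayes analysis of a microarray experiment. *J. Amer. Statist. Assoc.* **96**.

Foster, D. P. and Stine, R. A. (2008). α-investing: A procedure for sequential control of expected false discoveries. *J. R. Stat. Soc. Ser. B* **70**.

Hall, P. and Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. *Ann. Statist.* **31**.

Heller, R. and Rosset, S. (2021). Optimal control of false discovery criteria in the two-group model. *J. R. Stat. Soc. Ser. B* **83**.

Ignatiadis, N. and Roquain, E. (2026). Empirical Bayes prepivoting under group invariance: False discovery rate control and moderated t-tests. arXiv:2609.26764.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**.

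Marandon, A., Rebafka, T., Roquain, E. and Sokolovska, N. (2022). False membership rate control in mixture models. arXiv:2203.02597.

Mary, D. and Roquain, E. (2022). Semi-supervised multiple testing. *Electron. J. Stat.* **16** 4926–4981.

Muralidharan, O., Natsoulis, G., Bell, J., Ji, H. and Zhang, N. R. (2012). Detecting mutations in mixed sample sequencing data using empirical Bayes. *Ann. Appl. Stat.* **6**.

Nie, Y. and Wu, Y. (2023). Large-scale multiple testing: Fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.

Roquain, E. and Verzelen, N. (2022). False discovery rate control with unknown null distribution: Is it possible to mimic the oracle? *Ann. Statist.* **50** 1095–1123.

Storey, J. D. (2003). The positive false discovery rate: A Bayesian interpretation and the q-value. *Ann. Statist.* **31**.

Sun, W. and Cai, T. T. (2007). Oracle and adaptive compound decision rules for false discovery rate control. *J. Amer. Statist. Assoc.* **102**.

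Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge Univ. Press.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48**.

Zhao, Z., Wang, W. and Wei, Z. (2013). An empirical Bayes testing procedure for detecting variants in analysis of next generation sequencing data. *Ann. Appl. Stat.* **7** 2229–2248.

Zheng, F., Li, P., Jiang, Y. and Yu, T. (2026). Revisiting dependence in multiple testing: Empirical distribution approaches for FDP control. arXiv:2609.06509.
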